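# Curvature Statistics of Random Quantum Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum metric of an eigenstate makes parameter space a Riemannian manifold. We ask how this manifold is curved for the family $H_0+\sum_{a=1}^D y_aH_a$ with independent $N\times N$ GUE perturbations $H_a$. For every $H_0$, every nondegenerate level and $2\le D\le 2N-3$, we prove that the volume-weighted mean of the scalar curvature at $y=0$ lies between $-D(D+5)$ and $-D(D-6)$. In this range it is always negative for $D\ge6$, and the threshold is sharp. For large $D$, under a regularity condition on the spectrum of $H_0$, the scalar curvature concentrates at $-D^2$, and the distribution of Ricci eigenvalues is fixed by the inverse eigenvalues of the metric. If $H_0$ is also a GUE matrix and $N^\delta\le D\ll N$, the Ricci eigenvalues divided by $-D$ follow the Marchenko–Pastur law for a bulk level and a Fuss–Catalan law for the ground state.

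## I. INTRODUCTION

The real part of the quantum geometric tensor (QGT) is a metric on parameter space [1], and its curvature has been used to classify ground-state manifolds and their critical points [2]. In a disordered or chaotic system this metric is random. Linear families of matrices from the Gaussian unitary ensemble (GUE) are the standard model for its fluctuations.

The statistics of the QGT at one point have been studied for a few parameters in Refs. [3–5]. Jiang and Zhou [6] allowed any number $D$ of parameters, separated the QGT eigenvalues into a scale and a shape, and solved the cases $N=2,3$. Sharipov et al. [7] found that for $D=2$ the metric averaged over levels and over the ensemble is that of a round hemisphere, and Gill et al. [8] treated averaged metrics in other ensembles. We know of no result on the Riemann curvature of the random metric before averaging.

This question follows naturally from the eigenvalue description of Ref. [6]. The eigenvalues of a metric depend on the coordinates, and a linear reparametrization makes them all equal at a given point. Curvature cannot be removed in this way. Is the manifold of a random eigenstate curved like the averaged sphere, and does the shape of the metric spectrum leave any intrinsic trace?

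We answer both questions. For $6\le D\le 2N-3$, the volume-weighted mean scalar curvature is negative whatever the unperturbed Hamiltonian. For large $D$ and a regular spectrum, the sectional curvature averaged over planes tends to $-1$. In the same regime the Ricci eigenvalues reproduce the normalized inverse eigenvalues of the metric, so the shape distribution of the metric is an intrinsic quantity. We then compute its limit for GUE levels.

We start from the Gauss equation, which was applied to manifolds of quantum states in Refs. [9,10]. Averaging it over a Gaussian second fundamental form is a method used for random zero sets [11,12]. The additional ingredient here is an identity for the quantum volume element that removes the level spacings from the leading term.

Section II expresses the curvature through the metric eigenvalues. Section III gives the bounds at finite $N$ and $D$. Sections IV and V determine the Ricci tensor and its spectrum at large $D$. Section VI treats an isolated level, and Sec. VII discusses the results. The proofs are in Appendices A–E.

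## II. MODEL AND CURVATURE REDUCTION

We study
$$H(y)=H_0+\sum_{a=1}^D y_aH_a,\qquad p(H_a)\propto e^{-\frac N2\operatorname{tr}H_a^2},\tag{1}$$
with independent $H_1,\dots,H_D$. Unless stated otherwise, $H_0$ is any fixed Hermitian matrix with a nondegenerate eigenvalue $E_n$ and eigenvector $|n\rangle$. All tensors are evaluated at $y=0$, where
$$G_{ab}=\sum_{m\ne n}\frac{\langle n|H_a|m\rangle\langle m|H_b|n\rangle}{(E_n-E_m)^2},\qquad g=\operatorname{Re}G .\tag{2}$$

Let $\Pi$ project onto $|n\rangle^\perp$. We regard this subspace as a real Euclidean space of dimension $M=2(N-1)$, with $x\cdot x'=\operatorname{Re}\langle x|x'\rangle$, and write $J$ for multiplication by $i$. On it we define
$$\Lambda=\frac{(E_n-H_0)^{-1}}{\sqrt{2N}},\quad W_a=\sqrt{2N}\,\Pi H_a|n\rangle,\quad B_a=\sqrt{2N}\big(\Pi H_a\Pi-\langle n|H_a|n\rangle\big).\tag{3}$$
The $W_a$ are the columns of an $M\times D$ standard real Gaussian matrix $W$, which is independent of the $B_a$. With $X=\Lambda W$ we have $g=X^TX$, and $g$ is almost surely positive definite for $D\le M$.

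Let $P$ be the real orthogonal projector onto the range of $X$, and let $P^\perp=1-P$. Appendix A shows that the second fundamental form of the eigenstate manifold in $\mathbb{CP}^{N-1}$ is
$$\mathrm{II}(u,u')=\beta(u,u')+\beta(u',u),\qquad \beta(u,u')=P^\perp\Lambda B(u)Xu',\tag{4}$$
where $B(u)=\sum_au^aB_a$. For $g$-orthonormal $u,u'$, the Gauss equation gives the sectional curvature
$$K(u,u')=1+3(Xu\cdot JXu')^2+\mathrm{II}(u,u)\cdot \mathrm{II}(u',u')-|\mathrm{II}(u,u')|^2 .\tag{5}$$

Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $g$, with eigenvectors $u_i$ normalized by $g(u_i,u_j)=\delta_{ij}$. The vectors $e_i=Xu_i$ are orthonormal. Up to sign, $\omega_{ij}=e_i\cdot Je_j$ is half the Berry curvature in this frame. We write $K_{ij}=K(u_i,u_j)$, and similarly $\beta_{ij}$ and $\mathrm{II}_{ij}$. The scalar curvature is $\mathrm{Scal}=\sum_{i\ne j}K_{ij}$.

Define
$$\Gamma=\Lambda P^\perp\Lambda,\qquad \tau=\operatorname{tr}\Gamma,\qquad h(e)=\tau+3\,e\cdot\Gamma e-Je\cdot\Gamma Je .\tag{6}$$
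Averaging Eq. (5) over the $B_a$ gives the exact formula
$$\mathbb E[K_{ij}\mid W]=1+3\omega_{ij}^2-\frac{h(e_j)}{\mu_i}-\frac{h(e_i)}{\mu_j}.\tag{7}$$
The negative terms are largest for the smallest eigenvalues of $g$. Their total size is measured by
$$\Theta=\tau\operatorname{tr}g^{-1}.\tag{8}$$

If $H_0$ is a further independent GUE matrix, Eq. (1) is a chart of the family $\sum_{a=0}^Dx_aH_a$ on the unit sphere. The law of this family is $O(D+1)$ invariant. Curvature invariants then have the same distribution at every $y$, and the ensemble-averaged metric is round.

## III. EXACT BOUNDS FOR FINITE $N$ AND $D$

Let $\ell=\sqrt{\det g}$ be the quantum volume element, and define the volume-weighted mean
$$\langle Y\rangle=\mathbb E[\ell\,Y]/\mathbb E[\ell].$$
When $H_0$ is GUE and is included in the expectations, $\langle\mathrm{Scal}\rangle$ is the expected total scalar curvature of any region divided by its expected quantum volume.

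**Theorem 1.** *Let $2\le D\le 2N-3$. For every $H_0$ and every nondegenerate level,*
$$-D(D+5)\ \le\ \langle \mathrm{Scal}\rangle\ <\ -D(D-6).\tag{9}$$
*The same bounds hold for each level when $H_0$ is GUE. For fixed $H_0$ and $D\le 2N-4$, the upper bound also holds for the unweighted mean $\mathbb E[\mathrm{Scal}]$.*

The proof in Appendix B rests on two properties of $\ell$ as a function of $W$. It is homogeneous of degree $D$, and its Laplacian is $\Theta\ell$. Gaussian integration by parts then gives
$$\langle\Theta\rangle=D\tag{10}$$
for every set of level spacings. To leading order, projective space contributes $+D^2$ to the scalar curvature and the second fundamental form contributes $-2D^2$.

The equal-spacing approximation of Ref. [6] is exact for $H_0=-|n\rangle\langle n|$. In that case, for $2\le D\le 2N-3$,
$$\langle\mathrm{Scal}\rangle=-D(D-1)\,\frac{2N-8}{2N-3}.\tag{11}$$
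At $N=4$ this vanishes for $D=2,3,4,5$. Hence $D=6$ is the smallest dimension in which $\langle\mathrm{Scal}\rangle$ is negative for all $N$ and $H_0$ allowed in Theorem 1. At $D=2N-3$, Eq. (11) equals $-D(D-6)-5$, so the upper bound is sharp up to an additive constant.

The restriction $D\le2N-3$ is also necessary. At $D=2N-2$ the manifold is locally all of $\mathbb{CP}^{N-1}$, and $\mathrm{Scal}=D(D+2)$.

## IV. RICCI TENSOR FOR LARGE $D$

### A. Regular spectra

List the distances $|E_m-E_n|$, $m\ne n$, twice each, as $\Delta_1\le\dots\le\Delta_M$. Fix $\epsilon\in(0,1]$ and $L\ge1$, and put $k_-=\lfloor D/2\rfloor$ and $k_+=\lceil(1+\epsilon)D\rceil$. We call the spectrum *regular* if
$$k_+\le M,\qquad \Delta_{k_+}\le L\,\Delta_{k_-}.\tag{12}$$
The nearest levels may be arbitrarily close to $E_n$, and $N$ may be arbitrarily large compared with $D$.

We write $Y\prec a$, or $Y=O_\prec(a)$, if for every $p<\infty$ we have $\|Y\|_{L^p}\le Ca$ for all $D\ge D_0$. The constants $C$ and $D_0$ may depend only on $p,\epsilon,L$.

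### B. Curvature of a single realization

Let $\bar\mu=D/\operatorname{tr}g^{-1}$ be the harmonic mean of the metric eigenvalues.

**Theorem 2.** *For a regular spectrum and $i\neq j$,*
$$\mathrm{Scal}=-D^2+O_\prec(D),\tag{13}$$
$$K_{ij}=1+3\omega_{ij}^2-\frac{\bar\mu}{\mu_i}-\frac{\bar\mu}{\mu_j}+O_\prec(D^{-1/2}).\tag{14}$$
*With $\chi=2N\|P^\perp\Lambda P\|_{\rm HS}^2\ge0$, the Ricci tensor is*
$$\mathrm{Ric}_{ab}=-D\bar\mu\,\delta_{ab}-\chi\,\partial_aE_n\,\partial_bE_n+\mathcal E_{ab},\qquad \sup_{g(u,u)=1}|\mathcal E(u,u)|\prec\sqrt D .\tag{15}$$

The proof is in Appendices C and D.

Equation (14) shows that the curvature is in general far from constant. A plane spanned by two sensitive directions, $\mu_i,\mu_j\gg\bar\mu$, is positively curved. A plane spanned by two directions with eigenvalues well below $\bar\mu$ is negatively curved. The average over planes is nevertheless $-1+O_\prec(1/D)$.

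The Ricci eigenvalues $r_1,\dots,r_D$ are the eigenvalues of $g^{-1}\mathrm{Ric}$, and they do not depend on the coordinates. By Eq. (15), $-g^{-1}\mathrm{Ric}/D$ equals $\bar\mu g^{-1}$ up to a nonnegative rank-one term and an error of order $D^{-1/2}$. The numbers $-r_i/D$ and $\bar\mu/\mu_i$ therefore interlace up to that error. The ratios $\bar\mu/\mu_i$ depend only on the shape of the spectrum of $g$, so the distribution of this shape can be read from the intrinsic geometry.

Near-degeneracies give $\operatorname{tr}G$ a heavy tail [3,6]. They do not affect these estimates, which are uniform in the smallest gaps.

## V. EIGENVALUE DISTRIBUTION OF THE RICCI TENSOR

### A. General law

Define the smoothed level count
$$\mathcal N(\eta)=\sum_{m\ne n}\frac{\eta^2}{\eta^2+(E_m-E_n)^2}.$$
Let $\eta_*$ solve $2\mathcal N(\eta_*)=D$, and set $\phi_D(s)=\mathcal N(\sqrt s\,\eta_*)/\mathcal N(\eta_*)$.

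**Theorem 3.** *Consider a sequence of regular spectra with fixed $\epsilon,L$ and $D\to\infty$. Suppose that $\phi_D\to\phi$ on $[0,1]$, with $\phi$ continuous and strictly increasing. Then the empirical distribution of the $-r_i/D$ converges weakly in probability to the probability measure $\nu$ determined by*
$$f(t)\equiv\int\frac{\nu(dx)}{1+tx}=1-t\,s(t),\qquad t>0,\tag{16}$$
*where $s(t)\in(0,1)$ is the unique solution of $1-ts=\phi(s)$.*

### B. GUE levels

**Corollary 4.** *Let $H_0$ be an independent GUE matrix. Fix $\delta\in(0,1)$, and let $N\to\infty$ with $N^\delta\le D\le(2-\delta)N$. For any sequence of level indices, the spectrum is regular with probability tending to one, and $\mathrm{Scal}/D^2\to-1$ in probability. The following cases have explicit limiting laws.*

*(i) If $E_n\to E\in(-2,2)$ and $D/N\to0$, then $\nu$ is the Marchenko–Pastur law*
$$\nu(dx)=\frac1{2\pi}\sqrt{\frac{4-x}{x}}\,dx,\qquad 0<x<4.\tag{17}$$

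*(ii) For the ground state with $D/N\to0$, $\nu$ is the Fuss–Catalan law with moments*
$$\int x^k\,\nu(dx)=\frac{3}{k+3}\binom{4k/3}{k}.\tag{18}$$

*(iii) If $E_n\to0$ and $D/(2N)\to c\in(0,1)$, then*
$$\nu(dx)=\frac{\sqrt{(1-c)\,[4-(1-c)x]}}{2\pi\sqrt x\,(1-c+cx)}\,dx,\qquad 0<x<\frac4{1-c}.\tag{19}$$

Both statements are proved in Appendix E. All three laws have mean one, so the scalar curvature does not distinguish these states at leading order. The Ricci spectrum does: its variance is $1$ in case (i) and $1/3$ in case (ii).

## VI. ISOLATED-LEVEL REALIZATION

For a level separated from the rest of the spectrum, the value $-1$ appears already at $D=2$.

**Proposition 5.** *Fix $D\ge2$ and $L$, and let $N\to\infty$ with $\Delta_M\le L\Delta_1$. Then the sectional curvatures at $y=0$ converge to $-1$ in probability, uniformly over planes.*

The proof is in Appendix D. An infinite-dimensional model, which the proof does not use, explains the value. Replace the $H_a$ by free semicircular operators, that is, sums of creation and annihilation operators on the full Fock space over $\mathbb C^D$. Let $-H_0$ project onto the vacuum. For $|y|<1$, direct substitution shows that $\sum_{k\ge0}(-y)^{\otimes k}$ is an eigenvector with energy $-1-|y|^2$. The normalized overlap is
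$$\langle\psi(y)|\psi(y')\rangle=\frac{\sqrt{(1-|y|^2)(1-|y'|^2)}}{1-y\cdot y'}=\frac1{\cosh d(y,y')},\tag{20}$$
where $d$ is the distance in the Klein model of hyperbolic space. The quantum metric of this model is therefore exactly hyperbolic. Overlaps of outlier eigenvectors of correlated Gaussian matrices were computed by Pacco and Ros [13].

## VII. CONCLUSION AND DISCUSSION

In the GUE family the averaged metric is spherical, yet the volume-weighted scalar curvature of the random metric is negative for all $6\le D\le2N-3$. This sign comes from the perturbations and requires no level repulsion in $H_0$. For regular spectra and large $D$, the Ricci tensor is governed by the small eigenvalues of the metric, to which the trace is insensitive.

The results concern the curvature at a point, for a single level with linear Gaussian perturbations. We have not obtained the full curvature distribution at small $D$. Structured perturbations and filled bands are other natural cases to examine.

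## APPENDIX A: THE SECOND FUNDAMENTAL FORM

### 1. Expansion of the eigenstate

Put $V=\sum_ay_aH_a$ and write the eigenvector as $|n\rangle+z(y)$ with $z\perp|n\rangle$. Eliminating the eigenvalue from the eigenvalue equation gives
$$(E_n-H_0)z=\Pi V|n\rangle+\big(\Pi V\Pi-\langle n|V|n\rangle\big)z-\langle n|V|z\rangle\,z .$$
Hence $z=Xy+\Lambda B(y)Xy+O(|y|^3)$.

In the chart $z$, the Fubini–Study metric is Euclidean up to terms of order $|z|^2$. Its Christoffel symbols vanish at $z=0$, so $\mathrm{II}=P^\perp\partial^2z$, which is Eq. (4). Its sectional curvature on an orthonormal pair $e,e'$ is $1+3(e\cdot Je')^2$, which gives Eq. (5).

### 2. Conditional means

For the rest of this appendix we condition on $W$. Split $B_a=B_a^0-v_a$, where $B^0_a=\sqrt{2N}\,\Pi H_a\Pi$. The scalar $v_a=\sqrt{2N}\,\partial_aE_n$ has variance 2 and is independent of $B_a^0$.

For a unit vector $e$, the vector $B_a^0e$ has independent components. Their variances are 2 along $e$, 0 along $Je$, and 1 in the remaining directions. By polarization,
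$$\mathbb E\big[B^0_ax\cdot\Gamma B^0_bx'\big]=\delta_{ab}\big(\tau\,x\cdot x'+x\cdot\Gamma x'-Jx\cdot\Gamma Jx'\big).\tag{A1}$$
With $B$ in place of $B^0$, the middle coefficient becomes 3.

Since $u_i\cdot u_j=\delta_{ij}/\mu_i$, the matrices $\sqrt{\mu_i}\,B(u_i)$ are independent copies of $B_1$. For $i\ne j$ it follows that
$$\mathbb E[\mathrm{II}_{ii}\cdot\mathrm{II}_{jj}]=0,\qquad \mathbb E|\mathrm{II}_{ij}|^2=h(e_j)/\mu_i+h(e_i)/\mu_j .$$
This proves Eq. (7).

### 3. Conditional covariances

Set
$$\rho=\|g^{-1}\|\,\|\Gamma\|,\qquad \theta=\|g^{-1}\|\,\tau\ \ge\rho .$$
The covariance of $B_1e$ has norm 4. Each $\beta_{ij}$ therefore has a covariance of norm at most $4\rho$ and trace at most $4\theta$.

Let $\beta^0$ and $\mathrm{II}^0$ be defined with $B^0$ in place of $B$. For the whole arrays we have
$$\big\|\operatorname{Cov}(\mathrm{II}^0_{ij})_{i,j}\big\|\le16\rho,\qquad \big\|\operatorname{Cov}(\mathrm{II}_{ij})_{i,j}\big\|\le24\theta .\tag{A2}$$
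To prove this, note that the complex Gram matrix of the $e_j$ has norm at most 2. For any vectors $d_j$,
$$\operatorname{Var}\sum_jd_j\cdot B_1^0e_j\le2\Big\|\sum_j|e_j\rangle\langle d_j|\Big\|^2_{\rm HS}\le4\sum_j|d_j|^2 .$$
Taking $d_j=\Lambda P^\perp c_{ij}$ and summing over $i$ gives $\operatorname{Var}\sum c_{ij}\cdot\beta^0_{ij}\le4\rho\sum|c_{ij}|^2$.

The remaining part of $\beta_{ij}$ is $-v(u_i)\,b(u_j)$, where $v(u)=\sum_au^av_a$ and $b(u)=P^\perp\Lambda Xu$. Since $\sum_j|b(u_j)|^2\le\tau$, this array has a covariance of norm at most $2\theta$. Symmetrizing in $i,j$ costs a factor 4, which gives Eq. (A2).

## APPENDIX B: PROOF OF THE FINITE-$N$ BOUNDS

### 1. Reduction to $\Theta$

Both $\{e_j\}$ and $\{Je_j\}$ are orthonormal, and $\Gamma\ge0$. Thus
$$(D-2)\tau\le\sum_{j\ne i}h(e_j)\le(D+2)\tau .$$
Also $\sum_{i,j}\omega_{ij}^2\le D$, with equality only if the range of $X$ is $J$-invariant. This has probability zero for $D<M$. Summing Eq. (7) gives, almost surely,
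$$D(D-1)-2(D+2)\Theta\ \le\ \mathbb E[\mathrm{Scal}\mid W]\ <\ D(D+2)-2(D-2)\Theta .\tag{B1}$$
Moreover $\mathbb E[\,|\mathrm{Scal}|\mid W]\le C_D(1+\Theta)$, because $\mathbb E[|\beta_{ij}|^2\mid W]\le4\Theta$. Equation (9), including integrability, therefore follows from Eq. (10).

### 2. The volume identity

Fix all columns of $W$ except $W_a$. Let $P_a^\perp$ project onto the orthogonal complement of the other columns of $X$, and let $\ell_a$ be the volume they span. Put $x_a=P_a^\perp\Lambda W_a$. Then
$$\ell=\ell_a|x_a|,\qquad (g^{-1})_{aa}=|x_a|^{-2},\qquad P^\perp=P_a^\perp-\frac{x_ax_a^T}{|x_a|^2}.\tag{B2}$$
By the last relation, the Hessian of $|x_a|$ with respect to $W_a$ is $\Gamma/|x_a|$.

Apply the Gaussian identity $\mathbb E[W_a\cdot\nabla\varphi]=\mathbb E[\nabla^2\varphi]$ to $\varphi=(|x_a|^2+t)^{1/2}$, and let $t\downarrow0$. The Laplacians are dominated by $C/|x_a|$. This is integrable because $x_a$ is a nondegenerate Gaussian vector in dimension $M-D+1\ge2$. We obtain
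$$\mathbb E|x_a|=\mathbb E\big[\tau/|x_a|\big].$$
Multiplying by $\ell_a$ and averaging over the other columns gives $\mathbb E[\ell\,\tau(g^{-1})_{aa}]=\mathbb E[\ell]$. The sum over $a$ is Eq. (10).

To average over a GUE matrix $H_0$, we need only $\mathbb E\ell<\infty$. By the Cauchy–Binet formula, $\mathbb E[\ell\mid H_0]$ is at most a constant times a finite sum of products of the $|E_m-E_n|^{-1}$. Each factor occurs at most twice in a product, so the squared Vandermonde determinant cancels all singularities.

For the unweighted mean, let $D\le M-2$. Then $\mathbb E\Theta\le C\,\mathbb E\operatorname{tr}(W^TW)^{-1}<\infty$. Take $\varphi=\frac12\log(|x_a|^2+t)$, whose Laplacian is dominated by the integrable function $C/|x_a|^2$. The same argument gives
$$\mathbb E[\tau(g^{-1})_{aa}]=1+\mathbb E\frac{|\Lambda x_a|^2}{|x_a|^4}\ge1 .$$
Hence $\mathbb E\Theta\ge D$, and Eq. (B1) completes the proof of Theorem 1. ∎

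### 3. Equal spacings

If $\Lambda$ is a multiple of the identity, the frame $(e_i)$ is uniformly distributed and independent of $g$. Then
$$\mathbb E\,\omega_{ij}^2=\frac1{M-1}\quad(i\ne j),\qquad \Gamma e_j=0,\qquad \mathbb E[Je_j\cdot\Gamma Je_j]=\frac{\tau}{M-1}.$$
Equation (7) gives
$$\mathbb E[\mathrm{Scal}\mid g]=D(D-1)\Big(1+\frac3{M-1}\Big)-2(D-1)\Big(1-\frac1{M-1}\Big)\Theta .$$
Inserting Eq. (10) yields Eq. (11).

## APPENDIX C: ESTIMATES FOR THE METRIC

Assume Eq. (12). Work in an eigenbasis of $\Lambda$, let $\sigma_k=1/(2N\Delta_k^2)$, and set
$$T=D\sigma_{k_+}+\sum_{k>k_+}\sigma_k,\qquad \Gamma_a=\Lambda P_a^\perp\Lambda\ \ge\Gamma .$$
We prove
$$\|g^{-1}\|\prec 1/T,\qquad \|\Gamma_a\|\prec T/D,\qquad \operatorname{tr}\Gamma_a\prec T,\qquad \bar\mu\prec T,\tag{C1}$$
$$\Theta=D+O_\prec(1).\tag{C2}$$
Bounds of this type can be multiplied, by Hölder's inequality. In particular Eq. (C1) gives $\rho\prec1/D$ and $\theta\prec1$.

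We use two facts about a standard Gaussian matrix $Z$ [14, Props. 10.1, 10.3 and 10.4].

* If $Z$ has $d$ columns and $A$ is fixed, the $L^p$ norm of $\|AZ\|$ is at most $\|A\|_{\rm HS}+C_p\sqrt d\,\|A\|$.
* If $Z$ is $k\times(k+q)$ with $q\ge4$, its pseudoinverse satisfies $\Pr\big(\|Z^+\|\ge te\sqrt{k+q}/(q+1)\big)\le t^{-(q+1)}$ for $t\ge1$. Hence $\|Z^+\|^2\prec1/D$ when $k$ and $q$ are both comparable to $D$.

### 1. The smallest eigenvalue

Divide the rows of $W$ into consecutive blocks $Z^{(l)}$ of $k_+$ rows, discarding any remainder. Then
$$g\ge\sum_l\sigma_{lk_+}\|Z^{(l)+}\|^{-2}.$$
Put $\varsigma=\sum_l\sigma_{lk_+}$. Monotonicity of $\sigma_k$ gives $2k_+\varsigma\ge T$. By the Jensen and Minkowski inequalities,
$$\|g^{-1}\|\le\varsigma^{-2}\sum_l\sigma_{lk_+}\|Z^{(l)+}\|^2\prec\frac1{D\varsigma}\le\frac CT .$$

### 2. The normal projection

This step follows the range-finder argument of Ref. [14]. Let $W'$ be $W$ without column $a$. Split $W'$ into its first $k_-$ rows $Z_1$ and its remaining rows $Z_2$, and split $\Lambda=\Lambda_1\oplus\Lambda_2$ accordingly. Since $P_a^\perp\Lambda W'=0$ and $Z_1Z_1^+=1$,
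$$P_a^\perp\Lambda=P_a^\perp\begin{pmatrix}0&0\\-\Lambda_2Z_2Z_1^+&\Lambda_2\end{pmatrix}.$$
Regularity gives $\|\Lambda_2\|^2\le LT/D$ and $\|\Lambda_2\|^2_{\rm HS}\le CT$. Therefore $\|\Lambda_2Z_2Z_1^+\|^2\prec T/D$, and this block has rank at most $D$. Both bounds on $\Gamma_a$ follow.

Finally, by Eq. (B2) and the inequality of harmonic and arithmetic means,
$$\bar\mu\le D^{-1}\sum_aW_a\cdot\Gamma_aW_a .$$
Since $\Gamma_a$ is independent of $W_a$, this gives $\bar\mu\prec T$.

### 3. Concentration of $\Theta$

Let $F=\nabla_W\log\ell=\Lambda^2Wg^{-1}$. Its $a$th column is $\Lambda x_a/|x_a|^2$, so
$$\|F\|^2_{\rm HS}\le\|g^{-1}\|\sum_a\|\Gamma_a\|\prec1 .$$
Differentiation gives $dF=\Gamma\,dW\,g^{-1}-F\,dW^TF$. Consequently
$$\operatorname{div}F=\Theta-\|F\|_{\rm HS}^2,\qquad \|\nabla F\|_{\rm HS}\le\|\Gamma\|_{\rm HS}\|g^{-1}\|_{\rm HS}+\|F\|^2_{\rm HS}\prec1,$$
where we used $\|\Gamma\|_{\rm HS}^2\|g^{-1}\|_{\rm HS}^2\le D\theta\rho$.

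The field $F$ is smooth outside an algebraic set of codimension $M-D+1\ge2$, which almost every coordinate line misses. So $F$ belongs to the Gaussian Sobolev space of exponent $p$ once $D\ge D_0$. Meyer's inequality [15] states that for such fields and $1<p<\infty$,
$$\|W\cdot F-\operatorname{div}F\|_{L^p}\le C_p\big(\|F\|_{L^p}+\|\nabla F\|_{L^p}\big),$$
with Hilbert–Schmidt norms inside and $C_p$ independent of the dimension. Since $W\cdot F=\operatorname{tr}(gg^{-1})=D$, Eq. (C2) follows.

## APPENDIX D: CONCENTRATION OF THE CURVATURE

Means and covariances in this appendix are conditional on $W$. If a centered Gaussian vector $Y$ has a covariance of trace at most $\alpha$ and norm at most $\gamma$, then [16, Lemma 1]
$$\Pr\Big(\big||Y|^2-\mathbb E|Y|^2\big|>2\sqrt{\alpha\gamma t}+2\gamma t\Big)\le2e^{-t}.\tag{D1}$$
We apply this conditionally and then use Eq. (C1).

### 1. Sectional curvature

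Apply Eq. (D1) to $\beta_{ij}\pm\beta_{kl}$. By polarization, each $\beta_{ij}\cdot\beta_{kl}$ differs from its mean by at most $C_p\sqrt{\theta\rho}$ in conditional $L^p$. Hence $K_{ij}$ differs from Eq. (7) by $O_\prec(D^{-1/2})$.

Next, $|h(e_j)-\tau|/\mu_i\le3\rho$. Since $\tau=\bar\mu\Theta/D$, Eqs. (C1) and (C2) give
$$|\tau-\bar\mu|\,\|g^{-1}\|\prec1/D .\tag{D2}$$
This proves Eq. (14).

### 2. Scalar curvature

Let $\mathcal H=\sum_i\mathrm{II}_{ii}$. Its terms are independent, so $\mathbb E|\mathcal H|^2\le16\Theta$ and $|\mathcal H|\prec\sqrt D$.

The part of $\mathrm{Scal}$ that depends on the $B_a$ is $|\mathcal H|^2-\sum_{i,j}|\mathrm{II}_{ij}|^2$. The covariance of the array $(\mathrm{II}_{ij})$ has trace at most $16D^2\theta$ and norm at most $24\theta$. Equation (D1) gives
$$\mathrm{Scal}-\mathbb E[\mathrm{Scal}\mid W]\prec D .$$
Together with Eqs. (B1) and (C2), this proves Eq. (13).

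### 3. Ricci tensor

All estimates in this subsection hold for the supremum over $g$-unit vectors $u$. The contracted Gauss equation is
$$\mathrm{Ric}(u,u)=D-1+3|PJXu|^2+\mathcal H\cdot\mathrm{II}(u,u)-\sum_j|\mathrm{II}(u,u_j)|^2 .\tag{D3}$$
Write $(\mathrm{II}(u,u_j))_j=Y+Y'+Y''$, where
$$Y_j=\mathrm{II}^0(u,u_j),\qquad Y'_j=-v(u)\,b(u_j),\qquad Y''_j=-v(u_j)\,b(u).$$

*The term $Y$.* Equation (A1) and the bound $|u|^2\le\|g^{-1}\|$ give
$$\mathbb E|Y|^2=(D+2)\,\tau|u|^2+\Theta+O(D\rho).$$
The covariance of $Y$ has trace $O(D\theta)$ and, by Eq. (A2), norm at most $16\rho$.

Choose a $\frac14$-net of the $g$-unit sphere with at most $9^D$ points. The supremum of the absolute value of a quadratic form is at most twice its maximum on the net. Equation (D1) with $t\ge3D$ and a union bound show that $\sup_u\big||Y|^2-\mathbb E|Y|^2\big|$ has conditional $L^p$ norm at most $C_pD\sqrt{\theta\rho}$. Thus
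$$|Y|^2=D\tau|u|^2+\Theta+O_\prec(\sqrt D).\tag{D4}$$
The same argument on pairs of net points bounds $\sup|\mathrm{II}^0(u,u')|$ by $C_p(\sqrt\theta+\sqrt{D\rho})$ in conditional $L^p$. This supremum is therefore $O_\prec(1)$.

*The terms $Y'$ and $Y''$.* We have
$$v(u)^2\le\sum_jv(u_j)^2\prec D/T,\qquad |b(u)|^2\le\|\Gamma\|\prec T/D,\qquad \sum_j|b(u_j)|^2\le\tau\prec T .$$
Hence $|Y''|\prec1$, and
$$|Y'|^2=\chi\,\Big(\sum_au^a\partial_aE_n\Big)^2\prec D .$$
These bounds also give $|\mathrm{II}(u,u)|\prec1$, so $\mathcal H\cdot\mathrm{II}(u,u)\prec\sqrt D$.

*Cross terms.* Those containing $Y''$ are $O_\prec(\sqrt D)$ by the Cauchy–Schwarz inequality. The remaining one is $Y\cdot Y'=-v(u)\zeta(u)$, with the linear form
$$\zeta(u)=\sum_jb(u_j)\cdot\mathrm{II}^0(u,u_j).$$
By Eq. (A2), each $\zeta(u_i)$ is a centered Gaussian of variance at most $16\rho\tau$. So $\zeta(u)^2\le\sum_i\zeta(u_i)^2\prec T$, and $Y\cdot Y'\prec\sqrt D$.

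Substituting these estimates in Eq. (D3) gives
$$\mathrm{Ric}(u,u)=D-\Theta-D\tau|u|^2-|Y'|^2+O_\prec(\sqrt D).$$
Equations (C2) and (D2) turn this into Eq. (15). Theorem 2 is proved. ∎

### 4. An isolated level

Rescaling $H_0$ amounts to rescaling $y$ and leaves the curvature unchanged. We may therefore take $\operatorname{tr}\Lambda^2=1$. Under the assumptions of Proposition 5, $\|\Lambda\|^2\le L^2/M\to0$.

The entries of $g$ and $X^TJX$ have variances at most $2\operatorname{tr}\Lambda^4\to0$. Hence $g\to1$ and $\omega_{ij}\to0$ in probability. Also $\|\Gamma\|\le\|\Lambda\|^2$ and $|\tau-1|\le D\|\Lambda\|^2$, so $\theta\to1$ and $\rho\to0$.

The conditional estimate at the start of Sec. D.1 does not use regularity. With Eq. (A1), it gives $\beta_{ij}\cdot\beta_{kl}\to\delta_{ik}\delta_{jl}$ for the finitely many index choices. Uniformly over orthonormal pairs, it follows that $|\mathrm{II}(u,u')|^2\to2$ and $\mathrm{II}(u,u)\cdot\mathrm{II}(u',u')\to0$. Equation (5) gives $K\to-1$. ∎

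## APPENDIX E: THE LIMITING RICCI SPECTRUM

### 1. Proof of Theorem 3

By Eq. (15) and rank-one interlacing, it suffices to find the limiting distribution of the $\bar\mu/\mu_i$. We use the standard resolvent method for sample covariance matrices [17], with relative error bounds because $M/D$ may diverge.

The ratios are scale invariant, so take $\sigma_k=\eta_*^2/(D\Delta_k^2)$. Then
$$\phi_D(s)=\frac1D\sum_k\psi_k(s),\qquad \psi_k(s)=\frac{D\sigma_ks}{1+D\sigma_ks}.$$
From $1=\phi_D(1)\le\frac12+\sum_{k>k_-}\sigma_k\le\frac12+CT$, we see that $T$ is bounded below. So $\|g^{-1}\|\prec1$.

Write $g=\sum_k\sigma_kw_kw_k^T$, where the $w_k$ are the rows of $W$, and let $g_k$ omit the $k$th term. For fixed $t>0$ define
$$s_D(t)=D^{-1}\operatorname{tr}(g+t)^{-1},\qquad \bar s=\mathbb E\,s_D(t),\qquad q_k=D^{-1}w_k^T(g_k+t)^{-1}w_k .$$
The Sherman–Morrison formula gives
$$1-t\,s_D(t)=\frac1D\sum_k\psi_k(q_k).\tag{E1}$$

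Resampling one column of $W$ changes $g$ by a matrix of rank at most two, and so changes $s_D(t)$ by at most $2/(Dt)$. The Efron–Stein inequality gives $\operatorname{Var}s_D(t)\le C/(Dt^2)$. Deleting a row changes $s_D(t)$ by at most $1/(Dt)$, and $\operatorname{Var}(q_k\mid g_k)\le2/(Dt^2)$. Hence, uniformly in $k$,
$$\mathbb E|q_k-\bar s|\le\varepsilon_D\equiv C/(t\sqrt D).$$

Each $\psi_k$ is increasing and concave, with $\psi_k(0)=0$. Jensen's inequality in Eq. (E1) gives $1-t\bar s\le\phi_D(\bar s+\varepsilon_D)$. The convergence $\phi_D\to\phi$ is uniform on $[0,1]$ by monotonicity, and $\phi(0)=0$. So $\bar s$ stays bounded away from zero.

Concavity also gives $|\psi_k(q)-\psi_k(\bar s)|\le\psi_k(\bar s)\,|q-\bar s|/\bar s$, as well as $\phi_D(\bar s)\le\max(1,\bar s)$. Therefore
$$|1-t\bar s-\phi_D(\bar s)|\le\phi_D(\bar s)\,\varepsilon_D/\bar s\to0 .$$
This forces $\bar s<1$ for large $D$, and then $s_D(t)\to s(t)$ in probability.

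We have $|s_D(t)-s_D(t')|\le|t-t'|\,\|g^{-1}\|^2$ for $t,t'\ge0$, and $s(t)\to1$ as $t\downarrow0$. Thus $1/\bar\mu=s_D(0)\to1$ in probability, and
$$\frac1D\sum_i\frac1{1+t\bar\mu/\mu_i}=1-t\bar\mu\,s_D(t\bar\mu)\to1-t\,s(t).$$
The empirical measures of the $\bar\mu/\mu_i$ have mean one, so they are tight. The transform in Eq. (16) determines their limit. ∎

### 2. Proof of Corollary 4

Fix $0<\kappa<\delta/2$. By the rigidity theorem [18, Thm. 2.2], the following hold with probability tending to one.

* The number of eigenvalues of $H_0$ in any interval differs from $N$ times its semicircle measure by at most $N^\kappa$.
* The extreme eigenvalues are within $N^{-2/3+\kappa}$ of $\pm2$.

Let $E'$ be the point of $[-2,2]$ nearest to $E_n$. For $0<t\le5$, the semicircle measure of $[E'-t,E'+t]$ is comparable to $t\sqrt{2-|E'|+t}$. The counting estimate gives
$$N\Delta_k\sqrt{2-|E'|+\Delta_k}\asymp D,\qquad k=k_\pm .$$
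If $E'\ne E_n$, the shift is negligible because $N^{-2/3+\kappa}\ll(D/N)^{2/3}$. It follows that $\Delta_{k_+}/\Delta_{k_-}$ is bounded, and Eq. (12) holds with $\epsilon=\delta/4$. Theorems 2 and 3 can now be applied conditionally on $H_0$.

The summand in $\mathcal N$ has total variation 2 as a function of $E_m$. With $\rho_{\rm sc}$ the semicircle density, we therefore have, uniformly in $\eta$,
$$\mathcal N(\eta)=N\int\frac{\eta^2\rho_{\rm sc}(x)\,dx}{\eta^2+(x-E_n)^2}+o(D).$$

In case (i), $\eta_*\to0$ and the integral is asymptotic to $\pi\rho_{\rm sc}(E)\eta$. So $\phi(s)=s^{1/2}$ and $f=1-tf^2$, which gives Eq. (17).

In case (ii), $|E_n+2|\ll\eta_*\to0$. The square-root edge makes the integral asymptotic to a constant times $\eta^{3/2}$. So $\phi(s)=s^{3/4}$ and $f=1-tf^{4/3}$. Lagrange inversion gives Eq. (18).

In case (iii), the integral tends to the positive root $I$ of $I^2=\eta^2(1-I)$, and $I\to c$ at $\eta=\eta_*$. Hence $s=(1-c)\phi^2/(1-c\phi)$, and
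$$(1-f)(1-cf)=(1-c)\,tf^2 .$$
Stieltjes inversion gives Eq. (19). ∎
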